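# Trading Observations for Switches: Tight Minimax Regret in Online Learning with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits with $K$ actions, $T\ge K$ rounds, unit switching costs, and a budget of $B$ extra observations. Cheng, Zhou and Ji (2023) determined the minimax regret up to polylogarithmic factors, and Gan (2026) determined its exact order for $B=0$. We show that, for every $B$, it is within universal constant factors of
$$\sqrt{T\log K}+\min\left\{\frac{K^{1/3}T^{2/3}}{\ln^{2/3}(e+T/K)},\;T\sqrt{K/B}\right\}.$$
The phase transition therefore occurs at $K^{1/3}T^{2/3}\ln^{4/3}(e+T/K)$ observations. This is a special case of a constant-factor characterization that allows separate budgets for bandit and extra observations, together with any switching cost or any hard cap on switches. The characterization rests on an exchange rate: one switch is worth a squared-logarithmic number of observations.

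## 1. Introduction

In online learning with switching costs, a learner picks one of $K$ actions in each of $T$ rounds. It pays the loss of that action, plus a fee whenever its action changes. The difficulty of the game depends strongly on the feedback. With unit fees, the minimax regret is $\Theta(\sqrt{T\log K})$ under full information (Kalai & Vempala, 2005; Geulen et al., 2010) and $\widetilde\Theta(K^{1/3}T^{2/3})$ under bandit feedback (Arora et al., 2012; Dekel et al., 2014).

Cheng et al. (2023) interpolated between these cases by giving a bandit learner $B$ extra observations. Their main theorem gives the rate $\widetilde\Theta(\min\{K^{1/3}T^{2/3},T\sqrt{K/B}\})$. Their lower bound is proved with a loss of $\log^3T$, and their upper bound for large $B$ loses $\sqrt{\log K}$.

The hidden factors are not all artifacts. Write
$$L=\ln(e+T/K),\qquad R_0=K^{1/3}T^{2/3}L^{-2/3},\qquad B^*=K^{1/3}T^{2/3}L^{4/3}.$$
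Gan (2026) proved that the minimax regret at $B=0$ is $\Theta(R_0)$. This leaves open the order of the regret with extra observations, and the budget at which they begin to help.

**Our Contributions.**

**(i)** We determine the minimax regret for every $B$, with no gap in $K$, $T$ or $B$ (Theorem 1 and Table 1).

**(ii)** We solve a more general problem to the same precision (Theorem 2). Bandit observations have their own budget, and switches are either charged an arbitrary price or capped.

**(iii)** We find how much bandit feedback an optimal learner needs. Order $B^*$ bandit observations are necessary and sufficient for regret $O(R_0)$ (Section 4.3).

| Extra observations | Minimax regret |
|---|---|
| $B\lesssim B^*$ | $\Theta(R_0)$ |
| $B^*\lesssim B\lesssim KT/\log K$ | $\Theta(T\sqrt{K/B})$ |
| $B\gtrsim KT/\log K$ | $\Theta(\sqrt{T\log K})$ |

*Table 1. The three regimes under unit switching costs.*

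## 2. Problem Setup

Fix integers $K\ge2$ and $T\ge1$. We write $\log$ for $\log_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, the learner plays $X_t\in[K]$ and may then make observations. A *bandit observation* reveals $\ell_t[X_t]$. An *extra observation* reveals $\ell_t[k]$ for any $k$ the learner chooses. On every run, the learner makes at most $A$ bandit observations and at most $B$ extra observations, where $0\le A\le T$ and $B\ge0$ are integers. All parameters are known to the learner.

Let
$$\mathrm{Reg}=\sum_{t=1}^T\ell_t[X_t]-\min_k\sum_{t=1}^T\ell_t[k],\qquad S_T=\sum_{t=2}^T\mathbb I\{X_t\ne X_{t-1}\}.$$
For a switching cost $\lambda>0$, the minimax regret is
$$R^*_\lambda(A,B)=\inf_\pi\sup_{\ell_{1:T}}\mathbb E[\mathrm{Reg}+\lambda S_T].$$
We write $R^*_{\le S}(A,B)$ for the minimax value of $\mathbb E[\mathrm{Reg}]$ over learners that satisfy $S_T\le S$ on every run. The extra-budget and total-budget settings of Cheng et al. (2023) correspond to $R_1^*(T,B)$ and $R_1^*(0,B)$.

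We use three functions throughout:
$$\Psi(n)=\min\{T,\,T\sqrt{K/n}\},\qquad \rho(s)=\min\{s/K,\,T/s\},\qquad V(s)=s\ln^2(e+\rho(s)).$$
We read $K/0$ as $\infty$.

## 3. Bandit Learning with Switching Costs and Extra Observations

### 3.1 Minimax Regret

**Theorem 1.** *For all $2\le K\le T$ and $B\ge0$,*
$$R_1^*(T,B)\asymp\sqrt{T\log K}+\min\{R_0,\;T\sqrt{K/B}\}.$$

**Remark 1.** The regret keeps its bandit order up to $B\asymp B^*$. This exceeds the threshold $K^{1/3}T^{2/3}$ of Cheng et al. (2023) by the factor $L^{4/3}$. At the other end, observing a $1/\log K$ fraction of the losses already gives the full-information rate.

### 3.2 Lower Bound

Our lower bound is a linear tradeoff between regret and switches, so it applies to both prices and caps.

**Proposition 1.** *There is a universal $c>0$ with the following property. For every real $s>0$ and every $0<G\le c\,\Psi(B+V(s))$, there is a random $\{0,1\}$-valued loss sequence on which every learner with budgets $(T,B)$ satisfies*
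$$\mathbb E[\mathrm{Reg}]\ge G\left(1-\frac{\mathbb E[S_T]}{2s}\right).$$

The full proof is in Appendix A and has three steps.

**Step 1: Constructing the losses.** We use the multi-scale random walk of Dekel et al. (2014), restart it periodically as Gan (2026) does, and add action-dependent noise as Shi et al. (2022) do. We give this noise *constant* variance, much larger than that of the walk's increments. We also hold it fixed on intervals that are too short to exploit by switching.

**Step 2: Bounding the information.** Let $\epsilon$ be the advantage of the best action and $h$ the number of scales. Summed over all candidates for the best action, the relative entropy is $O(\epsilon^2h^2)$ per switch and $O(\epsilon^2)$ per extra observation.

**Step 3: Bounding the regret.** We threshold the Gaussian values to obtain binary losses. The walk then only needs to be small in a typical round, so no union bound over time is required.

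**Remark 2.** Appendix B of Cheng et al. (2023) charges the whole budget $B$ to each candidate action, and then uses $B/K$ in the average over candidates. That step does not follow as written. Summing over candidates first, as in Step 2, supplies the factor $1/K$.

### 3.3 Insights and Questions about Algorithm Design

Proposition 1 says that $s$ switches are worth at most order $V(s)$ observations. With unit costs the relevant number of switches is $R_0$, and $V(R_0)\asymp B^*$. This explains the location of the threshold and raises two questions.

**(Q1)** Can a learner extract the full value $V(s)$ from $s$ switches while making only $O(V(s))$ bandit observations?

**(Q2)** Can a learner that rarely switches use extra observations without losing a factor $\sqrt{\log K}$?

The next section answers both affirmatively.

## 4. Online Learning under General Observation and Switching Budgets

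### 4.1 Minimax Regret

For $\lambda>0$, define
$$\Lambda=\ln\left(e+\frac TK\min\{\lambda^2,\lambda^{-1}\}\right),\qquad B_\lambda=K^{1/3}(T/\lambda)^{2/3}\Lambda^{4/3}.$$

**Theorem 2.** *Let $K\ge2$, $T\ge1$, $0\le A\le T$ and $B\ge0$.*

*(a) For every $\lambda>0$,*
$$R_\lambda^*(A,B)\asymp\min\left\{T,\ \sqrt{(1+\lambda)T\log K}+T\sqrt{\frac K{B+\min\{A,B_\lambda\}}}\right\}.$$

*(b) For every $S\in[T]$,*
$$R_{\le S}^*(A,B)\asymp\min\left\{T,\ \sqrt{T\log K}+\frac{T\log K}S+T\sqrt{\frac K{B+\min\{A,V(S)\}}}\right\}.$$

Theorems 1 and 2 are proved in Appendix E. Besides Proposition 1, the lower bounds use two standard facts (see Auer et al., 2002; Seldin et al., 2014; Altschuler & Talwar, 2018). Appendix B proves them in the form we need.

**Lemma 1.** *(a) There is a random loss sequence on which every learner with budgets $(A,B)$ has $\mathbb E[\mathrm{Reg}]\gtrsim\Psi(A+B)$.*

*(b) For every $d\in[T]$, there is a random loss sequence on which every learner, even with full information, has*
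$$\mathbb E[\mathrm{Reg}]\ge\tfrac1{10}\min\{T,\sqrt{dT\log K}\}-(d-1)\mathbb E[S_T].$$

### 4.2 Learning Algorithms and Upper Bounds

Our algorithms are instances of batched Online Mirror Descent. The regularizer combines the Shannon and Tsallis entropies:
$$F(p)=\sum_i\phi(p_i),\qquad \phi(x)=\alpha x\ln x-4\beta\sqrt x.$$
Let $D_F$ be its Bregman divergence, and let $\mathcal P_\gamma$ be the set of distributions on $[K]$ whose coordinates are all at least $\gamma$.

> **Algorithm 1.** Parameters: $N\le T$, $\alpha\ge0$, $\beta>0$, $\gamma\in[0,1/K]$.
>
> 1. Append rounds of zero loss so that time splits into $N$ equal batches of length at most $2T/N$. Let $p_1$ be uniform.
> 2. In batch $b$, use $p_b$ to play, observe, and form an estimate $z_b\in\mathbb R^K$.
> 3. Set $p_{b+1}=\arg\min_{p\in\mathcal P_\gamma}\{\langle p,z_b\rangle+D_F(p,p_b)\}$.

The appended rounds are only simulated and do not change $\mathrm{Reg}$. Within a batch, we write $p,z,p'$ for $p_b,z_b,p_{b+1}$.

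**Instantiation via Extra Observations.** Given $B\ge1$ and a cap $S$, set
$$N=\min\{B,T\},\quad M=\lfloor B/N\rfloor,\quad \alpha=\sqrt{N/\ln K}+2N/S,\quad\beta=\sqrt{N/M},\quad\gamma=0.$$
In each batch, pick a uniformly random round $t$, and let $\mathcal O$ be the set of outcomes of $M$ independent draws from $p$. Observe these actions at round $t$ and set
$$z_i=\frac{\ell_t[i]\,\mathbb I\{i\in\mathcal O\}}{q_i},\qquad q_i=1-(1-p_i)^M.$$

One action is played throughout each batch, and the first is drawn from $p_1$. After a batch with action $i$, keep $i$ with probability $\min\{1,p_i'/p_i\}$. Otherwise, draw $j$ with probability proportional to $(p_j'-p_j)_+$. Stop switching once $\lfloor S\rfloor$ switches have been made. Call this learner $\pi_{\rm ex}$.

**Proposition 2.** *For every $B\ge1$ and real $S>0$, the learner $\pi_{\rm ex}$ respects the budgets $(0,B)$, makes at most $S$ switches, and satisfies*
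$$\mathbb E[\mathrm{Reg}]\lesssim T\sqrt{K/B}+\sqrt{T\log K}+T\log K/S.$$

The proof is in Appendix C. This answers (Q2).

### 4.3 Impact of Feedback Type

**Instantiation via Bandit Observations.** Let $\rho=\rho(S)$, and let $\rho_0$ be a large universal constant. If $A<S$ or $\rho<\rho_0$, ordinary batching suffices (Appendix D). Otherwise, set
$$N=\lfloor S/3\rfloor,\quad h=\lfloor\rho^{1/5}\rfloor,\quad m=2h+1,\quad H=\sum_{\delta=1}^h\frac1\delta,\quad r=\lfloor\min\{H^2,A/S\}\rfloor,$$
and take $\alpha=0$, $\beta=\sqrt{N/r}$ and $\gamma=(KNr)^{-1/2}$. Let $w$ be the distribution on $[h]$ with $w_\delta=1/(\delta H)$.

Each batch consists of consecutive *slots* $0,\dots,m-1$, each of $\lceil T/(Nm)\rceil$ rounds. Slot arithmetic is modulo $m$. At the start of a batch, independently draw $I,J\sim p$ and a uniform slot $\tau$. A fair coin then selects one of two routines.

* **Comparison.** Play $I$ in slots $\tau+1,\dots,\tau+h$ and $J$ in the other slots. Before playing, independently for $v=1,\dots,r$, draw $\delta_v\sim w$ and uniform rounds $t_v^\pm$ in the slots $\tau\pm\delta_v$. Observe only these rounds, and set
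$$D=\frac1r\sum_{v=1}^r\big(\ell_{t_v^+}[I]-\ell_{t_v^-}[J]\big),\qquad z_i=\frac{2D\,\mathbb I\{I=i\}}{p_i}.$$

* **Detour.** Set $z=0$. Draw $\delta,\delta'\sim w$ independently, and let $x\le y$ be the slots $\tau+\delta$ and $\tau+\delta'$ in chronological order. Play $I$ throughout, with one exception. If $x<y$, observe the loss $o$ at a uniform round of slot $x$, and play $J$ during slot $y$ with probability $\theta_{IJ}\,o$, where
$$\theta_{ij}=\frac{8m}\beta\big(p_i^{-1/2}+p_j^{-1/2}\big).$$

The ideas of weighting observations near a randomly placed switch, and of cancelling correlations by detours, are due to Gan (2026). Here we *sample* the weights, so that a batch needs only $2r$ observations. We also put detours in separate batches, which makes the cancellation exact.

**Proposition 3.** *For every $0\le A\le T$ and real $S>0$, there is a learner that respects the budgets $(A,0)$, makes at most $S$ switches, and satisfies*
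$$\mathbb E[\mathrm{Reg}]\lesssim\Psi(\min\{A,V(S)\}).$$

The proof is in Appendix D. This answers (Q1).

**Remark 3.** For $K\le T$, Theorem 2 gives
$$R_1^*(0,B)\asymp\Psi(B)+\sqrt{T\log K},\qquad R_1^*(A,0)\asymp\Psi(\min\{A,B^*\}).$$
The first formula is the exact order in the total-budget theorem of Cheng et al. (2023). The second shows that bandit observations are as useful as freely chosen ones up to a budget of order $B^*$, and give no further improvement in order. In particular, a learner with only $K^{1/3}T^{2/3}$ bandit observations misses the optimal bandit rate by a factor of order $L^{2/3}$.

## 5. Related Work

**Bandits with Switching Costs.** Gan (2026) proved the case $(A,B,\lambda)=(T,0,1)$ of Theorem 2(a), which also supplies the upper bound in the first row of Table 1. That work does not treat observation budgets. Rouyer et al. (2021) gave the upper bound $O((\lambda K)^{1/3}T^{2/3}+\sqrt{KT})$ for general $\lambda$.

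**Observation Budgets.** Seldin et al. (2014) studied limited observations without switching costs, leaving a gap of $\sqrt{\log K}$. Shi et al. (2022) combined switching costs with paid full feedback. Cheng et al. (2023) introduced the budgeted problems studied here. Sampling one round per batch, as $\pi_{\rm ex}$ does, follows the last two papers.

**Limited Switches.** Altschuler and Talwar (2018) treated hard caps under bandit and full-information feedback. Their bounds on expected regret leave gaps of $\log^{3/2}T$ and $\log T$, respectively. Theorem 2(b) covers both feedback models and all budgets in between.

**Algorithmic Tools.** Batching comes from Arora et al. (2012), and Tsallis regularization from Audibert and Bubeck (2009). Hybrids of the Tsallis and Shannon entropies appear in Zimmert et al. (2019) and Zimmert and Seldin (2020). The lazy resampling in $\pi_{\rm ex}$ is a variant of Shrinking Dartboard (Geulen et al., 2010).

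## 6. Conclusion

We determined the minimax expected regret, up to universal constants, for all budgets of bandit and extra observations under any switching cost or cap. The constants in our proofs are large, and we have not optimized them. We leave open the leading constants and matching high-probability bounds.

## A. Proof of Proposition 1

The loss distribution below does not depend on the learner. By conditioning on the learner's random seed, we may assume that it is deterministic.

Let $\Phi$ be the standard normal distribution function and $\kappa=\Phi'(5)$. Set
$$\epsilon=\frac{8G}{\kappa T},\qquad d=1+\left\lfloor\frac G{4s}\right\rfloor,\qquad\rho=\rho(s),\qquad h=\lceil\log(2+\rho)\rceil\le3\ln(e+\rho).$$
The assumption on $G$ gives
$$\epsilon\le\frac{8c}\kappa\min\left\{1,\sqrt{\frac K{B+V(s)}}\right\}.\tag{1}$$
In particular, $\epsilon\le1$ when $c$ is small.

**Step 1: Constructing the losses.** Split time into *cells* of $d$ rounds, and group the cells into *epochs* of $2^h$ cells. The last cell and the last epoch may be incomplete.

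Within an epoch, number the cells $0,\dots,2^h-1$. For $u\ne0$, let $\mathrm{pa}(u)$ be $u$ with its lowest nonzero binary digit cleared. Independently in each epoch, generate
$$W_0\sim\mathcal N(0,1),\qquad W_u=W_{\mathrm{pa}(u)}+\xi_u,\qquad\xi_u\sim\mathcal N(0,1/h),$$
with independent increments. Each $W_u$ is centered and has variance at most $2$. From now on, $u$ ranges over the cells of all epochs.

Independently draw a uniform $k^*\in[K]$ and standard normals $\zeta_{u,j}$. For every round $t$ in cell $u$, put
$$Z_{u,j}=W_u+\zeta_{u,j}-\epsilon\,\mathbb I\{j=k^*\},\qquad\ell_t[j]=\mathbb I\{Z_{u,j}>0\}.$$

We have $2^h\ge\rho$, $d\ge1$ and $d\ge\kappa\epsilon T/(32s)$. Hence the number of epochs satisfies
$$n_{\rm ep}\le1+\frac T{\rho d}=1+\max\left\{\frac{TK}{sd},\frac sd\right\}\le1+\frac{32K}{\kappa\epsilon}+s.\tag{2}$$

**Step 2: Bounding the information.** Define a *stopped learner*. It follows the original learner until a switch would take the number of switches above $32s$. From then on, it keeps its action and observes nothing. Let $C_u$ and $C_u'$ be the actions of the original and stopped learners in the first round of cell $u$.

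Form the following chronological record for the stopped learner:

* Once $C_u'$ is chosen, append $Y_u=W_u-\epsilon\,\mathbb I\{C_u'=k^*\}$.
* When action $j$ is first observed in cell $u$, append $Z_{u,j}$.

Each decision of the stopped learner is a function of the preceding record. Let $P_k$ be the law of the record given $k^*=k$, and let $P_0$ be its law when no action is shifted.

Given the preceding record, each new entry is Gaussian, with the same variance under $P_0$ and $P_k$:

| Entry | Variance | Mean under $P_k$ minus mean under $P_0$ |
|---|---|---|
| $Y_u$, first cell of an epoch | $1$ | $-\epsilon\,\mathbb I\{C_u'=k\}$ |
| any other $Y_u$ | $1/h$ | $\epsilon(\mathbb I\{C'_{\mathrm{pa}(u)}=k\}-\mathbb I\{C_u'=k\})$ |
| $Z_{u,j}$ | $1$ | $\epsilon(\mathbb I\{C_u'=k\}-\mathbb I\{j=k\})$ |

Summed over $k\in[K]$, the conditional relative entropies of these entries are, respectively,
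$$\epsilon^2/2,\qquad h\epsilon^2\,\mathbb I\{C_u'\ne C'_{\mathrm{pa}(u)}\},\qquad\epsilon^2\,\mathbb I\{j\ne C_u'\}.$$

We count the nonzero terms of the last two kinds. Let $t_u$ be the first round of cell $u$. If $C_u'\ne C'_{\mathrm{pa}(u)}$, then a switch occurs in $(t_{\mathrm{pa}(u)},t_u]$. These intervals are disjoint among cells with the same lowest nonzero digit, and there are $h$ possible digits. So at most $32sh$ cells contribute.

An entry $Z_{u,j}$ with $j\ne C_u'$ requires an extra observation of $j$, or a switch to $j$, inside cell $u$. There are at most $B+32s$ such entries.

By the chain rule and (2),
$$\begin{aligned}\frac1K\sum_kD_{\rm KL}(P_0\|P_k)&\le\frac{\epsilon^2}K\left(\frac{n_{\rm ep}}2+32sh^2+32s+B\right)\\&\le\frac{\epsilon^2}4+\frac{16\epsilon}\kappa+\frac{321\,\epsilon^2(B+V(s))}K.\end{aligned}$$
By (1), this is at most $1/8$ for a small enough universal $c$. Pinsker's and Jensen's inequalities then give, for every cell $u$,
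$$\mathbb P(C_u'=k^*)\le\frac1K\sum_kP_0(C_u'=k)+\sqrt{\frac1{16}}\le\frac34.\tag{3}$$
The two learners agree unless $S_T>32s$. By Markov's inequality,
$$\mathbb P(C_u\ne k^*)\ge\frac14-\frac{\mathbb E[S_T]}{32s}.$$

**Step 3: Bounding the regret.** The variables $(\zeta_{u,j})_j$ are independent of $(k^*,W_u,C_u)$. Thus, for $t$ in cell $u$,
$$\begin{aligned}\mathbb E\big[\ell_t[C_u]-\ell_t[k^*]\big]&=\mathbb E\big[\mathbb I\{C_u\ne k^*\}(\Phi(W_u)-\Phi(W_u-\epsilon))\big]\\&\ge\kappa\epsilon\big(\mathbb P(C_u\ne k^*)-\mathbb P(|W_u|>4)\big)\\&\ge\frac GT\left(1-\frac{\mathbb E[S_T]}{4s}\right).\end{aligned}$$
The last step uses $\mathbb P(|W_u|>4)\le1/8$, which follows from Chebyshev's inequality.

The learner's loss in cell $u$ differs from that of $C_u$ only if it switches inside the cell, and then by at most $d-1\le G/(4s)$. Summing over rounds gives
$$\mathbb E[\mathrm{Reg}]\ge G\left(1-\frac{\mathbb E[S_T]}{4s}\right)-\frac G{4s}\mathbb E[S_T]=G\left(1-\frac{\mathbb E[S_T]}{2s}\right).\qquad\blacksquare$$

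## B. Proof of Lemma 1

**(a)** Use the losses of Appendix A with $W\equiv0$, $d=1$ and $\epsilon=\Psi(A+B)/(2T)$. Record only the observed values $Z_{t,j}$. Each contributes $\epsilon^2/2$ to $\sum_kD_{\rm KL}(P_0\|P_k)$, so the average divergence is at most $\epsilon^2(A+B)/(2K)\le1/8$. As in (3), $\mathbb P(X_t\ne k^*)\ge1/4$ for every $t$. Hence $\mathbb E[\mathrm{Reg}]\ge\kappa\epsilon T/4$.

**(b)** Let $n=\lfloor T/d\rfloor$, $g=\min\{n,\lfloor\log K\rfloor\}$ and $n'=\lfloor n/g\rfloor$. Form $g$ disjoint groups, each of $n'$ cells of length $d$. All remaining rounds have zero loss.

Assign each action $k$ a vector $v_k\in\{\pm1\}^g$, using every vector at least once. In cell $u$ of group $j$, action $k$ has loss $(1+\chi_uv_k[j])/2$, where the $\chi_u$ are independent uniform signs.

The action that opens a cell has expected loss $1/2$ per round of that cell. The best action's total loss is below this level by $\frac d2\sum_j|\Sigma_j|$, where $\Sigma_j$ is the sum of the signs in group $j$. Hölder's inequality gives
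$$\mathbb E|\Sigma_j|\ge(\mathbb E\Sigma_j^2)^{3/2}/(\mathbb E\Sigma_j^4)^{1/2}\ge\sqrt{n'/3}.$$
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the best action's expected advantage is at least
$$\frac d2\sqrt{gn/6}\ge\frac1{4\sqrt6}\min\{T,\sqrt{dT\log K}\}.$$
Switches inside cells save the learner at most $(d-1)S_T$. $\blacksquare$

## C. Proof of Proposition 2

We first record a standard mirror descent estimate. Define
$$\sigma(x,z)=\sup_{y\ge0}\{(x-y)z-D_\phi(y,x)\}.$$

**Lemma 2.** *For every $u\in\mathcal P_\gamma$, Algorithm 1 satisfies*
$$\sum_b\langle p_b-u,z_b\rangle\le\alpha\ln K+4\beta\sqrt K+\sum_{b,i}\sigma(p_{b,i},z_{b,i}).$$
*Moreover, $\sigma(x,z)\le x^{3/2}z^2/\beta$ if $z\ge-\beta/\sqrt x$, and $\sigma(x,z)\le xz^2/(2\alpha)$ if $z\ge0$ and $\alpha>0$.*

*Proof.* The iterates are positive because $\phi'(0+)=-\infty$. First-order optimality gives
$$\langle p_{b+1}-u,z_b\rangle\le D_F(u,p_b)-D_F(u,p_{b+1})-D_F(p_{b+1},p_b).$$
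Add $\langle p_b-p_{b+1},z_b\rangle$ to both sides and sum over $b$. The first claim follows because $D_F(u,p_1)=F(u)-F(p_1)\le\alpha\ln K+4\beta\sqrt K$.

The divergence $D_\phi$ is the sum of a Shannon part and a Tsallis part. Both are nonnegative, so either may be dropped when bounding $\sigma$.

Keeping the Tsallis part and writing $\sqrt y=(1-v)\sqrt x$ gives
$$\sigma(x,z)\le\sup_v\{2xzv-(xz+2\beta\sqrt x)v^2\}=\frac{x^2z^2}{xz+2\beta\sqrt x}\le\frac{x^{3/2}z^2}\beta.$$
Keeping the Shannon part gives $\sigma(x,z)\le\alpha x(e^{-z/\alpha}-1+z/\alpha)\le xz^2/(2\alpha)$. $\square$

We now analyze $\pi_{\rm ex}$ without its cap, and then account for the cap.

**Regret.** Let $\mu_b$ be the average loss vector of batch $b$. Given the past, $\mathbb E z_i=\mu_{b,i}$. Since $(1-p_i)^M\le1/(1+Mp_i)$, we also have
$$\mathbb Ez_i^2\le\frac1{q_i}\le1+\frac1{Mp_i}.$$
Therefore
$$\mathbb E\sum_i\sigma(p_i,z_i)\le\sum_i\left(1+\frac1{Mp_i}\right)\min\left\{\frac{p_i}{2\alpha},\frac{p_i^{3/2}}\beta\right\}\le\frac1{2\alpha}+\frac{\sqrt K}{M\beta}.$$

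The sequence $(p_b)$ does not depend on the actions played. Conditional on this sequence, induction on the resampling rule shows that the action in batch $b$ has law $p_b$. Applying Lemma 2 with $u$ the point mass on the best action gives
$$\begin{aligned}\mathbb E[\mathrm{Reg}]&\le\frac{2T}N\left(\alpha\ln K+\frac N{2\alpha}+5\sqrt{KN/M}\right)\\&\le3T\sqrt{\frac{\ln K}N}+\frac{4T\ln K}S+10T\sqrt{\frac K{NM}}.\end{aligned}$$
This has the claimed order, because $NM\ge B/2$ and $T\sqrt{\ln K/N}\le\sqrt{T\ln K}+T\sqrt{K/B}$. The number of observations is at most $NM\le B$.

**Switches.** The update satisfies $\phi'(p_i')=\phi'(p_i)-z_i+\nu$ for a multiplier $\nu$. We have $\nu\ge0$, since otherwise every coordinate would decrease. If $p_i'<p_i$, it follows that
$$\alpha(1-p_i'/p_i)\le\alpha\ln(p_i/p_i')\le\phi'(p_i)-\phi'(p_i')\le z_i.$$
So, given the past and the current action $i$, the probability of a switch after the batch is at most $\mathbb Ez_i/\alpha\le1/\alpha$.

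These conditional probabilities sum to at most $N/\alpha\le S/2$. Subtracting them from the switch indicators gives a martingale whose final variance is at most $S/2$. By Chebyshev's inequality, $\mathbb P(S_T>S)\le2/S$. The cap changes the run only on this event, so it adds at most $2T/S$ to the expected regret. $\blacksquare$

## D. Proof of Proposition 3

If $\min\{A,S\}<1$, then $\min\{A,V(S)\}\le2\le K$, and a constant action suffices. Assume from now on that $A,S\ge1$.

**Case 1: $A<S$ or $\rho<\rho_0$.** Let $N=\lfloor\min\{A,S\}\rfloor$, so that $N\gtrsim\min\{A,V(S)\}$. Run Algorithm 1 with $\alpha=\gamma=0$ and $\beta=\sqrt N$. In each batch, play one action $I\sim p$, observe a uniform round $t$, and set $z_i=\ell_t[i]\,\mathbb I\{I=i\}/p_i$.

This estimate is unbiased for the batch average, and $\mathbb E\sum_i\sigma(p_i,z_i)\le\sqrt K/\beta$. Lemma 2 gives $\mathbb E[\mathrm{Reg}]\le10T\sqrt{K/N}$. Since also $\mathrm{Reg}\le T$, the claim follows.

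**Case 2: $A\ge S$ and $\rho\ge\rho_0$.** We use the learner of Section 4.3.

*Step 1: Feasibility.* For large $\rho_0$, we have $N\ge S/4\ge K\rho/4\ge K$, so $\gamma\le1/K$. Also $Nm\le S\rho^{1/5}\le T$, so batches have length at most $2T/N$. Finally,
$$\theta_{ij}\le\frac{16m}{\beta\sqrt\gamma}=\frac{16m\,r^{3/4}}{(N/K)^{1/4}}\le\frac{48\rho^{1/5}(1+\ln\rho)^{3/2}}{(\rho/4)^{1/4}}\le1.$$
Thus the detour probabilities are valid. The same inequality gives $\beta\sqrt\gamma\ge2$. Hence $|z_i|\le2/p_i\le\beta/\sqrt{p_i}$, as Lemma 2 requires.

Each batch has at most two internal switches and one at its start, and it makes at most $2r$ observations. The totals are at most $3N\le S$ and $2rN\le A$.

*Step 2: Moments of the estimate.* Fix a batch and condition on the past. Let $f_i(x)$ be the average loss of action $i$ in slot $x$, and let $\mu_i$ be its average over the batch. Each slot $\tau\pm\delta_v$ is uniform, so $\mathbb E[D\mid I=i,J=j]=\mu_i-\mu_j$. Hence
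$$\mathbb Ez_i=\mu_i-\langle p,\mu\rangle.\tag{4}$$

Fix $I=i$ and $J=j$, and put $g=f_i-f_j$. Given $\tau$, the variable $D$ is an average of $r$ independent variables in $[-1,1]$. Its conditional variance is at most $1/r$, and its conditional mean is $U_\tau+U_\tau'$, where
$$U_\tau=\sum_\delta w_\delta\,g(\tau+\delta),\qquad U_\tau'=\sum_\delta w_\delta\big(f_j(\tau+\delta)-f_j(\tau-\delta)\big).$$

To bound $U'$, we use the classical inequality
$$\left|\sum_{\delta=1}^h\frac{\sin(\delta\omega)}\delta\right|\le1+\pi\qquad(\omega\in\mathbb R).$$
It suffices to check this for $0<\omega\le\pi$. The terms with $\delta\le1/\omega$ contribute at most $1$. By summation by parts, the others contribute at most $\omega/\sin(\omega/2)\le\pi$.

The map $f_j\mapsto U'$ is therefore a cyclic convolution whose Fourier multipliers have modulus at most $2(1+\pi)/H$. It sends constants to zero, and $|f_j-1/2|\le1/2$. Parseval's identity gives
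$$\mathbb E(U_\tau')^2\le(1+\pi)^2/H^2\le18/H^2.$$

To bound $U$, let $(x,y)$ be distributed as in the detour routine, and define
$$Q_{ij}=\mathbb E\big[\mathbb I\{x<y\}\,g(x)g(y)\big].$$
Note that $Q_{ij}=Q_{ji}$. Expanding the square gives
$$\mathbb EU_\tau^2=\mathbb E[g(x)g(y)]\le Q_{ij}+\sum_\delta w_\delta^2\le Q_{ij}+2/H^2.$$
Since $r\le H^2$, these bounds give $\mathbb E[D^2\mid I=i,J=j]\le2Q_{ij}+41/r$.

The comparison routine is used with probability $1/2$. By Lemma 2,
$$\begin{aligned}\mathbb E\sum_i\sigma(p_i,z_i)&\le\frac2\beta\sum_{i,j}\sqrt{p_i}\,p_j\,\mathbb E[D^2\mid I=i,J=j]\\&\le\frac{82\sqrt K}{\beta r}+\mathcal Q,\qquad\text{where }\ \mathcal Q=\frac4\beta\sum_{i,j}\sqrt{p_i}\,p_jQ_{ij}.\end{aligned}\tag{5}$$

*Step 3: The detours cancel $\mathcal Q$.* Let $\bar\ell$ be the learner's average loss in the batch. If no detour were ever taken, the action in each round would have law $p$. Therefore
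$$\mathbb E\bar\ell=\langle p,\mu\rangle+\frac1{2m}\sum_{i,j}p_ip_j\theta_{ij}\,\mathbb E\big[\mathbb I\{x<y\}f_i(x)(f_j(y)-f_i(y))\big].$$
The weights $p_ip_j\theta_{ij}$ are symmetric in $i$ and $j$, and
$$f_i(x)(f_j(y)-f_i(y))+f_j(x)(f_i(y)-f_j(y))=-g(x)g(y).$$
Symmetrizing the sum gives
$$\mathbb E\bar\ell=\langle p,\mu\rangle-\frac1{4m}\sum_{i,j}p_ip_j\theta_{ij}Q_{ij}=\langle p,\mu\rangle-\mathcal Q.\tag{6}$$
This identity holds whatever the signs of the $Q_{ij}$.

*Step 4: Summing over batches.* Let $k$ be the best action and put $u=(1-K\gamma)e_k+\gamma\mathbf 1\in\mathcal P_\gamma$. Then $\langle u,\mu\rangle\le\mu_k+K\gamma$ in every batch. By (4), $\mathbb E\langle p-u,z\rangle=\langle p-u,\mu\rangle$.

Take expectations in Lemma 2 and apply (5) and (6). The terms $\mathcal Q$ cancel, leaving
$$\mathbb E[\mathrm{Reg}]\le\frac{2T}N\left(4\beta\sqrt K+\frac{82N\sqrt K}{\beta r}+NK\gamma\right)=174\,T\sqrt{\frac K{Nr}}.$$
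Finally, $H\ge\ln(h+1)\ge\frac15\ln\rho$, so
$$Nr\ge\tfrac18\min\{SH^2,A\}\gtrsim\min\{V(S),A\}.$$
Together with $\mathrm{Reg}\le T$, this proves the claim. $\blacksquare$

## E. Proofs of Theorems 1 and 2

**Proof of Theorem 2(b).** Put $n=B+\min\{A,V(S)\}$.

*Upper bound.* Use Proposition 2 if $B>n/2$, and Proposition 3 otherwise. The regret never exceeds $T$.

*Lower bound.* If $A\le V(S)$, Lemma 1(a) gives $\Omega(\Psi(n))$. Otherwise, Proposition 1 with $s=S$ gives $c\Psi(n)/2$.

Lemma 1(b) with $d=1$ gives $\Omega(\min\{T,\sqrt{T\log K}\})$. Next, put $S'=\max\{S,\log K\}$ and
$$d=1+\left\lfloor\frac{T\log K}{(20S')^2}\right\rfloor\le T.$$
With this choice, Lemma 1(b) gives
$$\mathbb E[\mathrm{Reg}]\ge\frac{T\log K}{200S'}-\frac{T\log K}{400S'}=\frac1{400}\min\left\{T,\frac{T\log K}S\right\}.$$
The largest of these three lower bounds has the stated order. $\blacksquare$

**Proof of Theorem 2(a).** Put $s=B_\lambda/\Lambda^2$. We claim that
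$$\lambda s=T\sqrt{K/B_\lambda}\qquad\text{and}\qquad V(s)\asymp B_\lambda.\tag{7}$$
The first identity follows by substitution. For the second, let $x=T/(\lambda K)$, $y=\lambda^2T/K$ and $v=\min\{x,y\}$. Then $\Lambda=\ln(e+v)$ and
$$\rho(s)=\min\{x^{2/3}\Lambda^{-2/3},\;y^{1/3}\Lambda^{2/3}\}.$$
If $v\le1$, both $\rho(s)$ and $\Lambda$ are at most $2$. If $v>1$, then $v^{1/3}\Lambda^{-2/3}\le\rho(s)\le v^{2/3}\Lambda^{2/3}$. In both cases $\ln(e+\rho(s))\asymp\Lambda$, which proves (7).

Now put $n=B+\min\{A,B_\lambda\}$.

*Upper bound.* A constant action guarantees $T$. If $B>n/2$, apply Proposition 2 with $S=\sqrt{T\log K/(1+\lambda)}$. Both $T\log K/S$ and $\lambda S$ are then at most $\sqrt{(1+\lambda)T\log K}$.

If $B\le n/2$, apply Proposition 3 with $S=s$. By (7), the regret and the switching costs are both $O(T\sqrt{K/\min\{A,B_\lambda\}})$, which is $O(T\sqrt{K/n})$.

*Lower bound.* Apply Lemma 1(b) with $d=\min\{T,1+\lfloor\lambda\rfloor\}$. Since $d-1\le\lambda$, this gives $\Omega(\min\{T,\sqrt{(1+\lambda)T\log K}\})$.

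If $A\le B_\lambda$, Lemma 1(a) gives $\Omega(\Psi(n))$. Otherwise, (7) gives $n\asymp B+V(s)$, so Proposition 1 applies with $G=c'\Psi(n)$ for a universal $c'\in(0,1]$. Since $G\le T\sqrt{K/B_\lambda}=\lambda s$,
$$\mathbb E[\mathrm{Reg}+\lambda S_T]\ge G+\left(\lambda-\frac G{2s}\right)\mathbb E[S_T]\ge G.\qquad\blacksquare$$

**Proof of Theorem 1.** Take $\lambda=1$ and $A=T$ in Theorem 2(a). Then $\Lambda=L$ and $B_\lambda=B^*$. Because $K\le T$, we have $K\le B^*\lesssim T$ and $\sqrt{T\log K}\le T$. So $\min\{A,B^*\}\asymp B^*$, and the outer minimum with $T$ affects only the constant. It remains to note that
$$T\sqrt{\frac K{B+B^*}}\asymp\min\{R_0,\;T\sqrt{K/B}\}.\qquad\blacksquare$$
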